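# Limits of Provable Data Subset Selection for Training Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial basis function neural networks (*RBFNNs*) are linear combinations of Gaussian neurons. For bounded data and centers in $\mathbb R^d$, Tukan et al. (2023) gave coresets of size about $d^{1.5}$ for the response of one neuron, and proposed them as coresets for the training loss of a whole network. We show that relative error for the squared loss of $L$ neurons requires an exponent of $d$ that grows with $L$. For large samples from any log-concave density, the exponent is exactly $L$: $\Omega(d^L)$ points are necessary, and $O(d^L\varepsilon^{-2}\log(d/\varepsilon))$ suffice for all labels. Our main result is that worst-case data are strictly harder. We construct sets of $\Omega(d^{L+1/3})$ unit vectors for every $L\ge2$, and of $\Omega(d^{(3/2-o(1))L})$ unit vectors for large $L$, from which no point can be removed at any finite approximation factor. The labels are constant, the output weights are bounded, and the centers may be confined to an arbitrarily small ball. The proof builds real sums of exponentials of polynomials with zeros of high order.

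## 1 Introduction

An *RBFNN* of width $L$ has centers $c_1,\dots,c_L\in\mathbb R^d$ and output weights $\alpha_1,\dots,\alpha_L\in\mathbb R$. It computes
$$\phi(p)=\sum_{l=1}^L\alpha_l e^{-\|p-c_l\|^2}.$$
Training it on a set $P$ with labels $y:P\to\mathbb R$ means minimizing $\sum_{p\in P}(y(p)-\phi(p))^2$ over the centers and the weights.

**Coresets.** A coreset is a weighted subset of $P$ on which every candidate network has nearly the same loss as on $P$. Tukan et al. (2023) initiated the study of coresets for *RBFNNs*, with $P$ in the unit ball and the centers in a ball of radius $R$. For fixed $R$, they preserve the sums $\sum_p e^{-\|p-c\|^2}$ up to a factor $1\pm\varepsilon$ with $\tilde O(d^{1.5}/\varepsilon^2)$ points.

**From one neuron to a network.** To handle a network, they expand the squared loss and approximate its terms separately. These terms nearly cancel when the network fits the data well. Their bounds therefore do not determine the size of a coreset for the loss itself.

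**The polynomial benchmark.** When Gaussian centers merge, linear combinations of neurons degenerate into a Gaussian times a polynomial. With $L$ neurons and one label term, the degree can reach $L$. Polynomial regression of degree $L$ has about $d^L$ coefficients, so $d^L$ is the natural guess for the coreset size.

**We prove that this guess is correct for every log-concave data distribution, and that it fails in the worst case for every $L\ge2$. For large $L$, it fails by a constant factor in the exponent.**

### 1.1 Our Contributions

Implied constants may depend on $L$ and $R$, but not on $d$.

(i) We construct labelled sets that have no proper subset as a coreset. Their size is $\Omega(d^{L+1/3})$ for every $L\ge2$, and $\Omega(d^{(3/2-o(1))L})$, where $o(1)\to0$ as $L\to\infty$; see Theorem 4.1.

(ii) We show that positive output weights still force $\Omega(d^L)$ points, and that two positive neurons force $\Omega(d^{7/3})$; see Theorem 4.1.

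(iii) For log-concave data, we give upper and lower bounds whose dependence on $d$ matches up to one logarithm; see Theorem 4.2.

(iv) We extend the worst-case bounds to arbitrary sketches, to gradients, and to minimizers; see Section 5.

### 1.2 Related Work

Sums of a single kernel are well understood. On bounded domains, discrepancy methods give coresets of size $O(\sqrt d/\varepsilon)$ (Karnin & Liberty, 2019), and later work refined the dependence on the radius (Bozzai & Rothvoss, 2023; Cohen, 2026). For the likelihood of well-conditioned Gaussian mixtures, coresets are polynomial in both the dimension and the number of components (Lucic et al., 2018).

For nonlinear least squares, Gajjar et al. (2023) and Rajmohan & Roosta (2025) give sampling guarantees with an additive error. The impossibility results of Munteanu et al. (2018) and Tukan et al. (2023) use unbounded queries or unbounded data. We know of no earlier lower bound for bounded *RBFNNs* whose exponent grows with the width.

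The closest precedent for the exponent $L$ is the $d^{q/2}$ barrier for preserving $\ell_q$ norms of linear forms (see Li et al., 2021), with $q=2L$. Our lower bound for log-concave data combines that standard argument with the flat limit of radial basis functions (Driscoll & Fornberg, 2002). Our upper bound is a nonlinear counterpart of the moment estimates of Adamczak et al. (2010). Like Chen & Price (2019) and Erdélyi et al. (2020), we bound sensitivities through inequalities for sparse exponential sums.

**On sums of exponentials.** Encoding polynomials of intersection sizes as inner products is classical (Frankl & Wilson, 1981). With roots of unity, a constant number of exponentials can isolate superpolynomially many points (Grolmusz, 2000; Efremenko, 2012). That construction depends on periodicity, which real exponentials lack.

Over the reals, $L+1$ exponentials of linear functions have at most $L$ sign changes, and $L+1$ Gaussians have at most $2L$ (Kalai et al., 2010). Both bounds correspond to $d^L$, so we use exponents of degree three and four. For related upper bounds on zeros, see Binyamini et al. (2026). For high multiplicities in sparse polynomial systems, see Bihan et al. (2024). Our construction uses simultaneous Gaussian quadrature (Borges, 1994; Van Assche & Vuerinckx, 2019), and it joins pieces at separated scales in the spirit of Viro's patchworking.

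## 2 Preliminaries

Norms are Euclidean, $[m]=\{1,\dots,m\}$, and $\pi_E$ is the orthogonal projection onto a subspace $E$. We write $[x^j]F$ for the $j$-th Taylor coefficient of $F$ at $0$, and $\mathbb E_P$ for the average over $P$. Let $\mathcal N_{L,R}$ be the set of networks of width $L$ with centers of norm at most $R$ and arbitrary real output weights.

**Definition 2.1 (*RBFNN* $\varepsilon$-coreset).** Let $\mathrm{cost}(\phi)=\sum_{p\in P}(y(p)-\phi(p))^2$. An $\varepsilon$-coreset of $(P,y)$ is a set $S\subseteq P$ with weights $v:S\to(0,\infty)$ such that, for all $\phi\in\mathcal N_{L,R}$,
$$\Big|\sum_{p\in S}v(p)(y(p)-\phi(p))^2-\mathrm{cost}(\phi)\Big|\le\varepsilon\,\mathrm{cost}(\phi).$$

**Definition 2.2 (Incompressible set).** A network *isolates* $p\in P$ if it agrees with $y$ on $P\setminus\{p\}$ and disagrees at $p$. The set $(P,y)$ is *incompressible* if every point is isolated by a network in $\mathcal N_{L,R}$.

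A subset that omits $p$ assigns loss zero to a network isolating $p$. Hence no proper subset of an incompressible set approximates the loss within any finite factor.

**Models.** A *plain term of degree $a$* is a function $\beta e^{q(x)}$, where $q$ is a polynomial of degree at most $a$. A *folded term* is a function
$$\beta\big(e^{h(\sqrt x)}+e^{h(-\sqrt x)}\big),\qquad \deg h\le4.$$
A *model* is a finite sum $F_\theta(x)$ of terms of prescribed types. The real vector $\theta$ lists all the amplitudes $\beta$ and all the polynomial coefficients. A model is entire in $(\theta,x)$. It is closed under scalar multiplication and under $x\mapsto\delta x$ for $\delta>0$. In a sum of models, the parameters are independent.

**Definition 2.3 (Regular zeros and gaps).** A *regular zero* of a map is a real point where the map vanishes and its derivative is surjective. A model has

- a *regular zero of order $k$* if $\theta\mapsto([x^j]F_\theta)_{j<k}$ has a regular zero at which $[x^k]F_\theta\ne0$;
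- a *regular gap $(N,N')$* if $\theta\mapsto([x^j]F_\theta)_{N<j<N'}$ has a regular zero at which $[x^N]F_\theta$ and $[x^{N'}]F_\theta$ are nonzero;
- a *regular zero modulo $(x^b-1)^k$*, for $b\in\{1,2\}$, if the map from $\theta$ to the derivatives of $F_\theta$ of orders $0,\dots,k-1$ at the roots of $x^b-1$ has a regular zero.

Regular zeros survive small perturbations.

**Lemma 2.4 (Stability).** *Let $\Psi_\delta$ and $\Psi$ be holomorphic maps into $\mathbb C^k$ that are real at real points. Suppose that $\Psi_\delta\to\Psi$ uniformly on a complex neighborhood of a regular zero $\theta_0$ of $\Psi$. Then, for small $\delta$, $\Psi_\delta$ has a regular zero $\theta_\delta$, and $\theta_\delta\to\theta_0$.*

*Proof.* By Cauchy's estimates the derivatives converge as well. Restrict the maps to a real $k$-plane through $\theta_0$ on which $J=D\Psi(\theta_0)$ is invertible. On any sufficiently small ball about $\theta_0$, the map $\theta\mapsto\theta-J^{-1}\Psi_\delta(\theta)$ is eventually a contraction of the ball into itself. Its fixed point is a regular zero. ∎

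By the chain rule, it suffices to find a regular zero within a smoothly parametrized subfamily of a model. We use this without further mention.

## 3 Method

In this section we construct zeros of high order. Section 4 converts a zero of order $k$, made from $L+1$ exponentials with exponents of degree $a$, into an incompressible set of size $\Omega(d^{k/a})$. To exceed $d^L$, we need $k>aL$.

**Overview of the construction.** An exponential of an even quartic in $t$ is a plain term of degree 2 in $x=t^2$. It has three effective parameters. If each parameter cancels one coefficient in $x$, the term gains six orders in $t$, which gives the ratio $6/4$.

The difficulty is to solve these equations over the reals. By the sign-change bound for Gaussians, plain terms of degree 2 cannot do this alone. We show that a vanishing fraction of cubic terms removes the obstruction. We then replace the cubic terms by folded terms, whose exponents have degree only four in $t$.

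### 3.1 Analysis

Let $\mathcal M(i,j)$ be the model with $i$ plain terms of degree 2 and $j$ plain terms of degree 3. Let $\mathcal F(i,j)$ be the model with $i$ plain terms of degree 2 and $j$ folded terms. The lemmas below are proved in Appendix B.

#### 3.1.1 Combining zeros

The first lemma extends a zero across a gap.

**Lemma 3.1 (Gluing).** *If one model has a regular zero of order $N$ and another has a regular gap $(N,N')$, then their sum has a regular zero of order $N'$.*

The second lemma moves zeros from $\pm1$ to the origin, where their orders add.

**Lemma 3.2 (Amplification).** *Let $\mathcal C$ be $\mathcal M(i,j)$ or $\mathcal F(i,j)$. Suppose that $\mathcal C$ has a regular zero modulo $(x^b-1)^k$, where $k\ge2$. Then there is $M$ such that, for every $r\ge1$, the sum of $\mathcal M(M,0)$ and $r$ copies of $\mathcal C$ has a regular zero of order at least $rb(k-1)$.*

#### 3.1.2 Zeros of high order

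The next lemma satisfies $6K$ equations with $2K+2$ terms.

**Lemma 3.3 (Two-point quadrature).** *For every $K\ge1$, $\mathcal M(2K,2)$ has a regular zero modulo $(x^2-1)^{3K}$.*

**Lemma 3.4 (Folding).** *If $\mathcal M(i,j)$ has a regular zero of order $k$, then $\mathcal F(i,j)$ has a regular zero modulo $(x-1)^k$.*

For small widths we use an explicit example.

**Lemma 3.5 (Cubic terms).** *(a) Three plain terms of degree 3 have a regular zero of order 7, with one positive and two negative amplitudes. (b) One plain term of degree 3 has a regular gap $(N,N+3)$ for every $N\ge1$.*

**Theorem 3.6.** *The model with $L+1$ plain terms of degree $a$ has a regular zero of order $k$ in each of these cases:*

*(i) $a=1$ and $k=L$;*

*(ii) $a=2$ and $k=2L$;*

*(iii) $a=3$ and $k=3L+1$, where $L\ge2$.*

*In (ii), and in (iii) for $L=2$, one amplitude is positive and all the others are negative. Moreover:*

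*(iv) For every $\eta>0$ and all large $L$, some $\mathcal F(i,j)$ with $i+2j\le L+1$ has a regular zero of order at least $(3-\eta)L$.*

*Proof.* (i) Fix distinct exponents $\xi_lx$. The coefficients of $1,x,\dots,x^L$ are an invertible linear function of the amplitudes, by the Vandermonde determinant.

(ii) Take $e^{x^2/2}-\sum_{l=1}^Lw_le^{\xi_lx}$, where $(\xi_l,w_l)$ is the Gauss quadrature rule for the standard normal law. Its weights are positive. It is exact in degrees below $2L$ and is not exact in degree $2L$. The Jacobian in $(w,\xi)$ is a confluent Vandermonde matrix, up to nonzero row and column factors.

(iii) Start with Lemma 3.5(a). Add $L-2$ terms, one at a time, using Lemmas 3.5(b) and 3.1.

(iv) Fix $K$. By Lemmas 3.3 and 3.2, there is $M$ such that, for every $r$, the model $\mathcal M(M+2Kr,2r)$ has a regular zero of order $k\ge r(6K-2)$. By Lemma 3.4, $\mathcal F(M+2Kr,2r)$ has a regular zero modulo $(x-1)^k$.

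Apply Lemma 3.2 again, now with $b=1$. For some $M'$ and every $r'$, we obtain a model $\mathcal F(i,j)$ with a regular zero of order at least $r'(k-1)$ and with
$$i+2j=M'+r'\big(M+(2K+4)r\big).$$
Choose $K$, and then $r$, so large that
$$\frac{r(6K-2)-1}{M+(2K+4)r}>3-\eta .$$
For large $L$, take the largest $r'$ with $i+2j\le L+1$. ∎

## 4 Radial Basis Function Networks

### 4.1 Lower bound on the coreset size for the training loss

**Theorem 4.1 (Incompressible sets).** *Let $R>0$. For each row of the table and every $d\ge k^a$, there is an incompressible set of*
$$n=\binom{\lfloor d^{1/a}\rfloor}{k}$$
*unit vectors in $\mathbb R^d$, all labelled $1/e$.*

| Width | $a$ | $k$ | $n$ | Output weights |
|---|---|---|---|---|
| $L\ge1$ | 1 | $L$ | $\binom dL$ | signed |
| $L\ge1$ | 2 | $2L$ | $\Omega(d^L)$ | positive |
| $L\ge2$ | 3 | $3L+1$ | $\Omega(d^{L+1/3})$ | positive if $L=2$ |
| $L\ge L_0(\gamma)$, any $\gamma<3/2$ | 4 | some $k\ge4\gamma L$ | $\Omega(d^{\gamma L})$ | signed |

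*The isolating networks have output weights in $[-2,2]$. Their error at the isolated point does not depend on $d$.*

*Proof.* **Spreading the zero.** We first find functions
$$G(t)=\sum_{l=0}^L\beta_le^{q_l(t)},\qquad G(0)=\dots=G(k-1)=0\ne G(k),\tag{1}$$
where $\deg q_l\le a$, $q_l(0)=0$, and the coefficients of the $q_l$ are arbitrarily small.

Suppose a model has a regular zero of order $N$ at $\theta_0$, and fix distinct reals $x_0,\dots,x_N$. By Cauchy's formula, the divided difference of $F_\theta$ at $\delta x_0,\dots,\delta x_j$ tends to $[x^j]F_\theta$ as $\delta\downarrow0$. The convergence is locally uniform in complex $\theta$. Lemma 2.4 gives $\theta_\delta\to\theta_0$ at which the divided differences with $j<N$ vanish and the one with $j=N$ does not. Thus
$$F_{\theta_\delta}(\delta x_j)=0\quad(j<N),\qquad F_{\theta_\delta}(\delta x_N)\neq0.$$

For the first three rows, use Theorem 3.6(i)–(iii) with $N=k$, $x_j=j$, and $G(t)=F_{\theta_\delta}(\delta t)$. For the last row, use Theorem 3.6(iv) with $\eta=3-2\gamma$, and put
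$$k=2N,\qquad x_j=(j+\tfrac12)^2,\qquad G(t)=F_{\theta_\delta}\big(\delta(t-N+\tfrac12)^2\big).$$
This is a sum of at most $L+1$ exponentials of real quartics, which we pad with zero terms. In all cases the nonconstant coefficients of the exponents tend to zero with $\delta$. Absorbing the constant coefficients into the amplitudes gives (1).

Relabel the terms so that $|\beta_0|$ is largest. Suppose that one amplitude is positive and the rest are negative. Since $\sum_l\beta_l=G(0)=0$, we can then take $\beta_0$ to be the positive one.

**The data.** Let $m=\lfloor d^{1/a}\rfloor$. Use one coordinate for each nonempty $I\subseteq[m]$ with $|I|\le a$. There are at most $m^a\le d$ such sets. For each $k$-subset $X\subseteq[m]$, define the unit vector
$$p_X(I)=\varrho^{-1}\mathbf 1[I\subseteq X],\qquad \varrho^2=\sum_{j=1}^a\binom kj .$$

**The networks.** Write $q_l(t)-q_0(t)=\sum_{j=1}^a b_{lj}\binom tj$. For a $k$-subset $Z$ and $l\in[L]$, put
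$$c_l(I)=\tfrac{\varrho}{2}\,b_{l,|I|}\mathbf 1[I\subseteq Z],\qquad \alpha_l=-\frac{\beta_l}{\beta_0}e^{\|c_l\|^2}.$$
The norms $\|c_l\|$ do not depend on $m$ or $Z$, and they tend to zero with $\delta$. Fix $\delta$ so that $\|c_l\|\le R$ and $e^{\|c_l\|^2}\le2$. The weights $\alpha_l$ then have the claimed sizes and signs.

With $t=|X\cap Z|$, we have $2\langle c_l,p_X\rangle=q_l(t)-q_0(t)$. Therefore
$$\frac1e-\sum_{l=1}^L\alpha_le^{-\|p_X-c_l\|^2}=\frac{G(t)}{\beta_0\,e^{1+q_0(t)}} .$$
By (1), this is nonzero exactly when $t=k$, that is, when $X=Z$. ∎

### 4.2 Log-concave data admit smaller coresets

The points above satisfy many algebraic relations. For data drawn from a log-concave density, the polynomial benchmark is correct.

**Theorem 4.2 (Coresets for log-concave data).** *For $L\ge2$ and $R>0$ there are $c,C>0$ with the following property. Let $\mu$ have a log-concave density supported in the unit ball of $\mathbb R^d$. Let $P$ consist of the first $n$ points of an i.i.d. sequence from $\mu$. Almost surely, for all sufficiently large $n$:*

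*(i) for all labels $y:P\to\mathbb R$ and all $\varepsilon\in(0,\frac12]$, there is an $\varepsilon$-coreset of size at most $Cd^L\varepsilon^{-2}\log(d/\varepsilon)$;*

*(ii) for the labels $y(p)=e^{-\|p\|^2}$, every $\frac12$-coreset has at least $cd^L$ points.*

The proof is in Appendix B.6. Part (i) uses Algorithm 1, in which $\bar p$ and $\Sigma$ are the mean and covariance of $\mu$.

> **Algorithm 1.** *Input:* $(P,y)$, $\bar p$, $\Sigma$, a reference network $\phi_0\in\mathcal N_{L,R}$, and a sample size $s$.
>
> 1. Put $z=z(p)=\Sigma^{-1/2}(p-\bar p)$ and $\kappa=1/(64RL)$. Let $H$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\kappa^2$.
> 2. Let $E_0$ be spanned by $H$ and the vectors $\Sigma^{1/2}c_l$, where the $c_l$ are the centers of $\phi_0$. Put $A(p)=\exp(4R\kappa\|\pi_{E_0\cap H^\perp}z\|)\,(1+\|\pi_{E_0}z\|)^{2L-1}$.
> 3. Let $W$ be the space of functions $A\cdot u$ on $P$, where $u$ is a polynomial of degree at most $L$. Take a basis $\psi_1,\dots,\psi_D$ of $W$ that is orthonormal for $\mathbb E_P$.
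> 4. Put $\bar r^2=(y-\phi_0)^2/\mathbb E_P(y-\phi_0)^2$, with $0/0=0$. Let $\sigma$ be proportional to $1+\bar r^2+D^{-1}\sum_i\psi_i^2$, with $\mathbb E_P\sigma=1$.
> 5. Draw $s$ independent points with probabilities $\sigma(p)/n$. Give each draw the weight $n/(s\sigma(p))$.

**Overview of Algorithm 1.** We compare every network with $\phi_0$. The difference has $2L$ neurons, so it can behave like a polynomial of degree $2L-1$. However, after removing a common Gaussian factor, $\phi_0$ is constant in directions orthogonal to $E_0$. The growth in those directions has degree only $L$. The factor $A$ accounts for the remaining directions, whose number is bounded.

The sample works for all networks whose loss is at least that of $\phi_0$. We obtain Theorem 4.2(i) by letting $\phi_0$ approach the optimum, and we make no claim about the time needed to do so.

## 5 Implications of our Bounds

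Let $P$ be one of the sets of $n$ points in Theorem 4.1.

**Other summaries.** Consider any data structure that, given $P'\subseteq P$, estimates the loss of a queried network within a finite factor with probability $2/3$. Querying the network that isolates $p$ decides whether $p\in P'$. By the one-way lower bound for indexing (Kremer et al., 1999), the structure needs $\Omega(n)$ bits.

**Gradients and minimizers.** Suppose a weighted subset omits $p$. The network isolating $p$ is a global minimizer on that subset, and its gradient there is zero. On $P$, the derivative of its loss in every output weight is nonzero. Its loss on $P$ is also positive, whereas one neuron at the origin fits all labels. So no proper subset preserves gradients to relative error less than one, and none preserves the set of minimizers.

**Additive error.** Our bounds concern relative error. They do not contradict the termwise estimates of Tukan et al. (2023), or guarantees with additive error proportional to $n$. They show that those estimates cannot be upgraded to relative error at size $\tilde O(d^{1.5})$, even for two positive neurons.

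## 6 Conclusion and Future Work

We have shown that the coreset exponent for the training loss of $L$ Gaussian neurons is $L$ on log-concave data. In the worst case it exceeds $L$ for every $L\ge2$, and it is at least $(3/2-o(1))L$.

We do not prove a matching worst-case upper bound. The constant 3 in Theorem 3.6(iv) is optimal, because $\mathcal F(i,j)$ has at most $3i+5j$ effective parameters and these bound the order of a regular zero. A larger exponent therefore needs a different construction. We leave open whether $d^{O(L)}$ points always suffice, and whether $7/3$ is the exponent for two neurons.

## Appendix A. Tools for the Coreset Construction

These results are used only for Theorem 4.2. Below, $C_0$ denotes an absolute constant.

**Theorem A.1 (Lovász & Vempala, 2007, Section 5).** *Marginals of an isotropic log-concave distribution are isotropic and log-concave. In dimension one, such a distribution satisfies $\Pr(|X|>t)\le e^{1-t}$. In dimension $D$, its density on the ball of radius $1/9$ about the origin is at least a positive constant depending only on $D$.*

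**Theorem A.2 (Nazarov, 1993).** *Let $h(\tau)=\sum_{l=1}^T\beta_le^{\lambda_l\tau}$, with real $\lambda_l$ and $|\lambda_l|\le\Lambda$. For $J\subseteq[0,1]$ of measure $|J|>0$,*
$$\sup_{[0,1]}|h|\le e^\Lambda(C_0/|J|)^{T-1}\sup_J|h|.$$

**Theorem A.3 (Karpinski and Macintyre; see Anthony & Bartlett, 1999, Theorem 8.14).** *Suppose a class of sets has $O(d)$ real parameters. Suppose membership is decided by $O(d)$ arithmetic operations and comparisons and $O(1)$ evaluations of $\exp$. Then its VC dimension is $O(d^2)$.*

**Theorem A.4 (Giné & Guillou, 2001, with the covering bound of Haussler, 1995).** *Consider a class of functions from a finite probability space to $[0,U]$, where $U\ge1$. Suppose it has pseudo-dimension at most $V\ge1$ and second moments at most $B\ge1$. The expected supremum of the deviation between the mean and the average of $s$ independent samples is at most*
$$C_0\Big(\sqrt{BV\log(2U)/s}+UV\log(2U)/s\Big).$$

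**Theorem A.5 (Tropp, 2012).** *Let $X\in\mathbb R^D$ satisfy $\mathbb EXX^T=I$ and $\|X\|^2\le3D$. If $\varepsilon\in(0,1)$ and $s\ge C_0D\varepsilon^{-2}\log(2D)$, then the average of $s$ independent copies of $XX^T$ is within $\varepsilon$ of $I$ in operator norm with probability at least $0.9$.*

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

Let $F_\theta$ have its regular zero at $\theta_0$, and put $\lambda=[x^N]F_{\theta_0}\ne0$. The implicit function theorem gives a holomorphic map $w\mapsto\theta(w)$ near $0\in\mathbb C^N$, real at real points, such that $\theta(0)=\theta_0$ and $[x^j]F_{\theta(w)}=w_j$ for $j<N$.

Let $G_\vartheta$ have its regular gap at $\vartheta_0$. Let $u^*$ be minus the Taylor polynomial of degree $N$ of $G_{\vartheta_0}$. Its coefficient of $x^N$ is nonzero. For $u=\sum_{j\le N}u_jx^j$ near $u^*$, define
$$F^\delta_u(x)=\frac{u_N}{\lambda\delta^{N}}F_{\theta(w)}(\delta x),\qquad w_j=\lambda\delta^{N-j}\frac{u_j}{u_N}.$$
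This is a subfamily of the first model. Its coefficients below degree $N$ equal those of $u$. Its $N$-th coefficient is $u_N+O(\delta)$, and each higher coefficient is $O(\delta)$. These estimates are uniform for complex $u$ near $u^*$.

The map $(u,\vartheta)\mapsto\big([x^j](u+G_\vartheta)\big)_{j<N'}$ vanishes at $(u^*,\vartheta_0)$. Its derivative is surjective, since $u$ controls the coefficients $j\le N$ and $\vartheta$ controls those with $N<j<N'$. The coefficient of $x^{N'}$ is nonzero at this point. Apply Lemma 2.4 to $F^\delta_u+G_\vartheta$. ∎

### B.2 Proof of Lemma 3.2

We show that $\mathcal C$ has a regular gap $(bN,\,b(N+k-1))$ for every large integer $N$.

Write $F_\theta(x)=\sum_{i=0}^{b-1}x^if_{\theta,i}(x^b)$, with entire functions $f_{\theta,i}$. The derivatives of order less than $k$ of the $f_{\theta,i}$ at $1$ are an invertible linear function of those of $F_\theta$ at the roots of $x^b-1$. For $b=2$, this follows from $F_\theta(\pm\sqrt z)=f_{\theta,0}(z)\pm\sqrt z\,f_{\theta,1}(z)$. Hence
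$$\theta\mapsto\big(f_{\theta,i}^{(j)}(1)/j!\big)_{i<b,\ j<k}\tag{2}$$
has a regular zero.

For an entire function $f(z)=\sum_ja_jz^j$, define
$$T_Nf(z)=\sum_{j=0}^{2N}a_j\prod_{\nu=0}^{j-1}\Big(z-\frac\nu N\Big).$$
Multiplication of power series gives, for integers $0\le m\le2N$,
$$[z^m]\big(e^{Nz}f(z)\big)=\frac{N^m}{m!}\,T_Nf(m/N).\tag{3}$$

On $|z|\le2$, the $j$-th product in $T_Nf$ is bounded by $4^j$ and tends to $z^j$. The series $\sum_j|a_j|4^j$ for $f_{\theta,i}$ converges locally uniformly in complex $\theta$. Therefore $T_Nf_{\theta,i}\to f_{\theta,i}$ uniformly on $|z|\le2$, and locally uniformly in $\theta$.

By Cauchy's formula, the divided differences of $T_Nf_{\theta,i}$ at $1,1+\frac1N,\dots,1+\frac jN$ converge to the entries of (2). By Lemma 2.4, they have a common regular zero for all large $N$. By (3), they are an invertible linear function of the coefficients of $e^{Nx^b}F_\theta(x)$ with indices
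$$bN,\ bN+1,\ \dots,\ bN+bk-1.$$
These coefficients therefore have a common regular zero as well.

A map takes all small values near a regular zero, and its derivative stays surjective there. We may thus make the coefficients with indices $bN$ and $b(N+k-1)$ nonzero while keeping the others in this list zero. Since $e^{Nx^b}F_\theta$ belongs to $\mathcal C$, this gives the gap for all $N\ge N_0$, for some $N_0$.

Put $M=bN_0+1$. By the Vandermonde argument of Theorem 3.6(i), $\mathcal M(M,0)$ has a regular zero of order $bN_0$. Apply Lemma 3.1 successively with the gaps for $N=N_0+\nu(k-1)$, where $\nu=0,\dots,r-1$. The resulting order is $bN_0+rb(k-1)$. ∎

### B.3 Proof of Lemma 3.3

**A quadrature rule for two normal laws.** Let $\varphi$ be the standard normal density, and let $\nu_\pm$ be the normal laws with means $\pm\gamma$ and variance one. Let $V_\gamma$ be the solution space of $(\partial_\xi^2-\gamma^2)^Kv=0$. For $\gamma>0$, it is spanned by the functions $\xi^je^{\pm\gamma\xi}$ with $j<K$. For $\gamma=0$, it consists of the polynomials of degree less than $2K$.

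The basis of $V_\gamma$ defined by unit initial conditions at $0$ is continuous in $\gamma$. For $\gamma\in[0,1]$, it is bounded by $C_Ke^{C_K|\xi|}$. Thus the pairing $\int fv\varphi$ between polynomials $f$ of degree less than $2K$ and functions $v\in V_\gamma$ is continuous in $\gamma$. It is nondegenerate at $\gamma=0$, and hence for small $\gamma$.

There is then a unique monic polynomial $\Pi$ of degree $2K$ orthogonal to $V_\gamma$. As $\gamma\to0$, it tends to the Hermite polynomial. Its roots $\xi_1,\dots,\xi_{2K}$ are therefore real and simple for small $\gamma$. The interpolatory quadrature weights $w_l^\pm$ of $\nu_\pm$ at these nodes tend to the positive Gauss weights.

Fix a small $\gamma>0$ for which all of this holds and every $w_l^\pm$ is positive. Division by $\Pi$ shows that
$$\sum_lw_l^\pm f(\xi_l)=\int f\,d\nu_\pm\qquad(\deg f<3K).\tag{4}$$

**Regularity.** View (4) as $6K$ equations in $(w^+,w^-,\xi)$. A vector in the kernel of the Jacobian satisfies
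$$\sum_l\big(\dot w_l^\pm f(\xi_l)+w_l^\pm\dot\xi_lf'(\xi_l)\big)=0\qquad(\deg f<3K).$$
Let $\Xi$ be the polynomial of degree less than $2K$ with $\Xi(\xi_l)=\dot\xi_l\Pi'(\xi_l)$. Taking $f=\Pi g$ with $\deg g<K$, and then using (4), we get
$$0=\sum_lw_l^\pm\,\Xi(\xi_l)g(\xi_l)=\int\Xi g\,d\nu_\pm .$$
So $\Xi$ is orthogonal to $V_\gamma$, which forces $\Xi=0$. Hence $\dot\xi=0$, and then $\dot w^\pm=0$ by the Vandermonde determinant.

Positivity lets us use the coordinates $w_l^\pm=\beta_le^{\pm b_l}$. We conclude that the first $3K$ Taylor coefficients of the two functions
$$\sum_{l=1}^{2K}\beta_le^{\pm b_l}e^{\xi_lz}-e^{z^2/2\pm\gamma z}\tag{5}$$
have a common regular zero in $(\beta,b,\xi)$.

**One function for both rules.** Let $h(x)=\frac23(x-1)^2(2x+1)$. Consider the following subfamily of $\mathcal M(2K,2)$:
$$F^\delta(x)=\sum_{l=1}^{2K}\beta_l\exp\Big(b_lx+\xi_l\frac{x^2-1}{\delta}\Big)-\sum_{\epsilon=\pm1}\exp\Big(\frac{h(\epsilon x)}{\delta^2}+\epsilon\gamma\frac{x^2-1}{\delta}\Big).$$
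Near $x=\pm1$, use the coordinate $z$ given by $x=\pm\sqrt{1+\delta z}$. For bounded complex $z$,
$$h(\sqrt{1+\delta z})=\tfrac12\delta^2z^2+O(\delta^3),\qquad h(-\sqrt{1+\delta z})=-\tfrac83+O(\delta).$$
At each of the two points, one cubic term tends to zero and the other tends to $e^{z^2/2\pm\gamma z}$. Thus $F^\delta(\pm\sqrt{1+\delta z})$ converges to (5), locally uniformly in $z$ and in the complex parameters.

Lemma 2.4 gives a common regular zero of the first $3K$ coefficients in $z$ at both points. Changing the coordinate back to $x$ acts invertibly and linearly on these coefficients. ∎

### B.4 Proof of Lemma 3.4

Write a member of $\mathcal M(i,j)$ in a variable $z$, and substitute $z=(x-1)/\delta$. Its terms of degree 2 remain plain terms of degree 2 in $x$.

Consider a cubic term $\beta e^{q(z)}$. Expand $q((t^2-1)/\delta)$ in powers of $t-1$. All coefficients are $O(\delta^{-3})$. Let $q_\delta(t)$ be the part of degree at most three in $t-1$, and put
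$$h_\delta(t)=q_\delta(t)-\delta^{-7/2}(t-1)^4 .$$
At $t=\sqrt{1+\delta z}$ we have $t-1=O(\delta)$, so $h_\delta(t)=q(z)+O(\delta^{1/2})$. At $t=-\sqrt{1+\delta z}$ we have $h_\delta(t)=-16\delta^{-7/2}+O(\delta^{-3})$.

Hence the folded term $\beta(e^{h_\delta(\sqrt x)}+e^{h_\delta(-\sqrt x)})$, evaluated at $x=1+\delta z$, converges to $\beta e^{q(z)}$. The convergence is locally uniform in $z$ and in the complex parameters. The coefficients of $h_\delta$ are real affine functions of those of $q$.

Make this replacement in every cubic term, and apply Lemma 2.4 to the first $k$ coefficients in $z$. These are nonzero multiples of the derivatives of orders $0,\dots,k-1$ at $x=1$. ∎

### B.5 Proof of Lemma 3.5

**(a) The zero.** Let $\chi=5+\sqrt{35}$, so that $\chi^2=10\chi+10$. The cubic
$$r^3+2r^2-(4\chi+2)r+4\chi+4$$
is positive at $0$ and negative at $2$. It therefore has three real roots, which we label $r_1<r_3<r_2$. Put
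$$X=1+\chi x^2,\qquad Y=x+x^2,\qquad \ell_i=X-r_iY,$$
and let $\Delta=XY'-X'Y=1+2x-\chi x^2$. Expanding gives
$$\begin{aligned}\ell_1\ell_2\ell_3&=X^3+2X^2Y-(4\chi+2)XY^2+(4\chi+4)Y^3\\&=\Delta+(10+10\chi-\chi^2)x^4+(12+8\chi-6\chi^2)x^5+O(x^6)\\&=\Delta-(52\chi+48)x^5+O(x^6).\end{aligned}$$

Let $U=(r_3-r_2)\ell_1$ and $V=(r_3-r_1)\ell_2$. Then $U-V=(r_1-r_2)\ell_3$ and $\ell_1'\ell_2-\ell_1\ell_2'=(r_2-r_1)\Delta$. Consequently
$$U'V-UV'+UV(U-V)=(r_3-r_2)(r_3-r_1)(r_1-r_2)(\ell_1\ell_2\ell_3-\Delta),\tag{6}$$
which has a zero of order exactly five.

Let $q_1=\int_0^xU$ and $q_2=\int_0^xV$. Since $U(0)<0<V(0)$, there are $\beta_1,\beta_2>0$ with $\beta_1+\beta_2=1$ and $\beta_1U(0)+\beta_2V(0)=0$. Define
$$F=1-\beta_1e^{q_1}-\beta_2e^{q_2},\qquad Q=\frac{\beta_1Ue^{q_1}}{\beta_2Ve^{q_2}} .$$
We have $Q(0)=-1$, and $Q'/Q$ equals (6) divided by $UV$. So $F'=-\beta_2Ve^{q_2}(1+Q)$ has a zero of order exactly six. As $F(0)=0$, the function $F$ has a zero of order exactly seven.

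**Regularity.** The parameter derivatives at $F$ span the functions $u$, $ue^{q_1}$ and $ue^{q_2}$ with $\deg u\le3$. This span contains $1,x,x^2,x^3$ and $F'$. It remains to control the coefficients of $x^4$ and $x^5$.

Write $e^{q_1}=\sum a_jx^j$. The functions $x^2e^{q_1}$ and $x^3e^{q_1}$ suffice if $a_2^2\ne a_1a_3$. Put $u_0=r_3-r_2$, so that $U=u_0(1-r_1x+(\chi-r_1)x^2)$. Vieta's formulas give $u_0^2=16\chi+12-4r_1-3r_1^2$. Hence
$$a_2^2-a_1a_3=\frac{u_0^2}{12}\big(3r_1^2+u_0^2-4\chi+4r_1\big)=(\chi+1)u_0^2\neq0 .$$

**(b)** Now write $e^{bx+cx^2+x^3}=\sum_ja_j(b,c)x^j$. Then
$$\partial_ba_j=a_{j-1},\qquad\partial_ca_j=a_{j-2},\qquad (j+1)a_{j+1}=ba_j+2ca_{j-1}+3a_{j-2}.$$
Three consecutive coefficients cannot vanish, since the function would then be a polynomial.

Let $m=N+2$. As a polynomial in $b$, $a_m$ has degree $m$ and leading coefficient $1/m!$. Also,
$$|c|^{-m/2}a_m(|c|^{1/2}b,c)\to[x^m]e^{bx\pm x^2}\qquad(c\to\pm\infty).$$
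For the minus sign, the limit is a Hermite polynomial, with $m$ simple real roots. For the plus sign, its roots are those roots multiplied by $\sqrt{-1}$. By continuity of roots, $a_m(\cdot,c)$ has a real multiple root for some real $c$.

At that point $a_{N+1}=a_{N+2}=0$, so $a_N$ and $a_{N+3}$ are nonzero. The Jacobian determinant of $(a_{N+1},a_{N+2})$ in $(b,c)$ equals $a_N^2-a_{N-1}a_{N+1}=a_N^2\ne0$. ∎

### B.6 Proof of Theorem 4.2

Constants depend only on $L$ and $R$. We use the notation of Algorithm 1 and put $\omega(p)=e^{-\|p\|^2}\in[1/e,1]$.

Every network equals $\omega$ times a sum of $L$ terms $\beta_l e^{\langle\xi_l,z\rangle}$, with *frequencies* $\xi_l=2\Sigma^{1/2}c_l$. Since $\operatorname{tr}\Sigma\le1$, we have $\|\xi_l\|\le2R$ and $\dim H\le\kappa^{-2}$. Let $\mathcal G$ be the class of sums of $2L$ terms $\beta e^{\langle\xi,z\rangle}$ with $\|\xi\|\le2R$. For $g\in\mathcal G$, put $\|g\|_*=\max_{\|z\|\le1/9}|g(z)|$.

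**Lemma B.1 (Properties of the data).** *Almost surely, for all large $n$, every unit vector $u$ and every $g\in\mathcal G$ satisfy*
$$\mathbb E_Pe^{|\langle u,z\rangle|/2}\le4,\qquad \mathbb E_P\|z\|^2\ge d/2,\qquad \mathbb E_Pg^2\ge c\|g\|_*^2 .\tag{7}$$

*Proof.* Under $\mu$, the first expectation is at most $1+e<4$ by Theorem A.1, and the second equals $d$. The variable $z$ is bounded, so the law of large numbers holds uniformly in $u$. This gives the first two bounds.

For the third, take $g\ne0$. Let $E$ be a nonzero subspace of dimension at most $2L$ that contains its frequencies. Let $B$ be the ball of radius $1/9$ in $E$, and choose $z^*\in B$ with $|g(z^*)|=\|g\|_*$.

Apply Theorem A.2 on each segment from $z^*$ to the boundary of $B$. For a small constant $c_1$, the set $\{|g|<c_1\|g\|_*\}$ occupies at most a $1/(4L)$ fraction of each segment. In polar coordinates about $z^*$, it therefore occupies at most a $\dim E/(4L)\le1/2$ fraction of $B$.

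Theorem A.1 now gives $\mu(|g|\ge c_1\|g\|_*)\ge c_2>0$. These sets form a VC class by Theorem A.3. By the uniform law of large numbers, all of them eventually have empirical measure at least $c_2/2$. ∎

From now on, assume (7).

**Lemma B.2 (Envelope).** *For every $\phi\in\mathcal N_{L,R}$ there is an orthogonal projection $\pi$ of rank at most $L$ such that, on $P$,*
$$(\phi-\phi_0)^2\le C\,A^2(1+\|\pi z\|^2)^L\;\mathbb E_P(\phi-\phi_0)^2 .$$
*Moreover, $\mathbb E_P\big[A^4(1+\|\pi z\|^2)^{2L}\big]\le C$ for every orthogonal projection $\pi$ of rank at most $L$.*

*Proof.* Write $\phi-\phi_0=\omega g$ with $g\in\mathcal G$. Let $E$ be spanned by $E_0$ and the frequencies of $\phi$, and let $\pi=\pi_E-\pi_{E_0}$. For $p\in P$, put
$$z_0=\pi_{E_0}z,\qquad z_0'=\pi_{E_0\cap H^\perp}z,\qquad z_1=\pi z.$$

Let $\xi$ be a frequency of either network. Since $\pi_H$ commutes with $\Sigma$ and $\|p-\bar p\|\le2$, both $|\langle\xi,z\rangle|$ and $|\langle\xi,\pi_Hz\rangle|$ are at most $4R$. Also $|\langle\xi,z_0'\rangle|\le2R\kappa\|z_0'\|$. Since $\xi\in E$, it follows that
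$$|\langle\xi,z_0\rangle|,\ |\langle\xi,z_1\rangle|\le\Lambda:=8R+2R\kappa\|z_0'\|.$$

Consider $g(\tau_0z_0+\tau_1z_1)$, which equals $g(z)$ at $\tau_0=\tau_1=1$. As a function of $\tau_1$, it has at most $L+1$ exponential terms, because the frequencies of $\phi_0$ are orthogonal to $z_1$. As a function of $\tau_0$, it has at most $2L$ terms.

Apply Theorem A.2 in each variable, with the intervals $0\le\tau_i\le1/(18(1+\|z_i\|))$. On their product, the argument of $g$ has norm at most $1/9$. We obtain
$$|g(z)|\le Ce^{2\Lambda}(1+\|z_0\|)^{2L-1}(1+\|z_1\|)^L\|g\|_*.$$
The first claim follows from (7) and $1/e\le\omega\le1$.

For the second claim, $z_0'$ lies in a fixed subspace of dimension at most $L$, and $32R\kappa L=1/2$. Hölder's inequality and (7) give $\mathbb E_Pe^{32R\kappa\|z_0'\|}\le4$. By (7), each fixed moment of a projection of $z$ of bounded rank is also bounded. The Cauchy–Schwarz inequality completes the proof. ∎

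**Proof of (i).** Run Algorithm 1 with $s=\lceil Cd^L\varepsilon^{-2}\log(d/\varepsilon)\rceil$. Let $\mathbb E_\sigma$ denote expectation for one draw, and let $\hat{\mathbb E}$ denote the average over the draws. The normalizing constant in Step 4 is at most 3.

Consider networks with $\mathrm{cost}(\phi)\ge\mathrm{cost}(\phi_0)$. Zero loss is preserved by every subset, so assume $\mathrm{cost}(\phi)>0$. Define
$$f_\phi=\frac{(y-\phi)^2}{\sigma\,\mathbb E_P(y-\phi)^2},\qquad h_\pi=\frac{A^2(1+\|\pi z\|^2)^L}{\sigma}.$$
Then $\mathbb E_\sigma f_\phi=1$, and $\hat{\mathbb E}f_\phi$ is the ratio of the sampled loss to the true loss.

We have $(y-\phi)^2\le2(y-\phi_0)^2+2(\phi-\phi_0)^2$ and $\mathbb E_P(\phi-\phi_0)^2\le4\mathbb E_P(y-\phi)^2$. Lemma B.2 therefore gives, for the projection $\pi$ associated with $\phi$,
$$f_\phi\le6+C_1h_\pi,\qquad \mathbb E_\sigma h_\pi^2\le C.\tag{8}$$

Put $\tau=1/\varepsilon$ and $\tau'=6+C_1\tau$. With positive probability, both of the following hold for all such $\phi$ and all $\pi$ of rank at most $L$.

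- We have $|\hat{\mathbb E}h_\pi-\mathbb E_\sigma h_\pi|\le C\varepsilon$. Indeed, $\sigma h_\pi$ is a sum of squares of members of $W$, and $D\le\binom{d+L}{L}$. Apply Theorem A.5 to $(\psi_1,\dots,\psi_D)/\sqrt\sigma$.
- The sample averages of $\min(f_\phi,\tau')$ and $\min(h_\pi,\tau)$ are within $\varepsilon$ of their means. To see this, treat $p,z,y(p),A(p),\sigma(p)$ as inputs and $\mathbb E_P(y-\phi)^2$ as an extra parameter. Theorem A.3 bounds both pseudo-dimensions by $Cd^2\le Cd^L$. Now use (8), Theorem A.4, and Markov's inequality.

By (8), $\mathbb E_\sigma(h_\pi-\tau)_+\le C\varepsilon$. Since $(h_\pi-\tau)_+=h_\pi-\min(h_\pi,\tau)$, the two estimates above give $\hat{\mathbb E}(h_\pi-\tau)_+\le C\varepsilon$. Also $(f_\phi-\tau')_+\le C_1(h_\pi-\tau)_+$. Therefore $|\hat{\mathbb E}f_\phi-1|\le C\varepsilon$, and we rescale $\varepsilon$.

If the loss attains its infimum, take $\phi_0$ to be a minimizer. Otherwise, apply the construction along a minimizing sequence. The resulting weight vectors lie in $[0,3n]^P$ and have at most $s$ nonzero entries. A subsequence converges to a vector with the same properties. Every fixed network is covered from some point of the sequence onward, so the limit is an $\varepsilon$-coreset.

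**Proof of (ii).** Let $(S,v)$ be a $\frac12$-coreset for $y=\omega$. Fix a unit vector $u$ and an integer $0\le j\le L$. By the binomial theorem, $\omega\,(1-e^{\delta\langle u,z\rangle})^j$ equals $y-\phi$ for a network with $j$ neurons. Its centers tend to zero with $\delta$.

Divide the coreset inequality by $\delta^{2j}$ and let $\delta\to0$. With $\nu(p)=v(p)\omega(p)^2/n$, this gives
$$\tfrac12\,\mathbb E_P\big[\omega^2\langle u,z\rangle^{2j}\big]\le\sum_{p\in S}\nu(p)\langle u,z\rangle^{2j}\le\tfrac32\,\mathbb E_P\big[\omega^2\langle u,z\rangle^{2j}\big].$$
We use three cases, together with (7).

- The case $j=0$ gives $\sum_S\nu\le3/2$.
- The case $j=1$, summed over an orthonormal basis, gives $\sum_S\nu\|z\|^2\ge d/(4e^2)$.
- The case $j=L$, with $u$ parallel to $z(p)$, gives $\nu(p)\|z(p)\|^{2L}\le C$ for each $p\in S$.

By Hölder's inequality,
$$\Big(\frac d{4e^2}\Big)^L\le\Big(\sum_S\nu\Big)^{L-1}\sum_S\nu\|z\|^{2L}\le C|S|.\qquad∎$$
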